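\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tz}{\widetilde{\zeta}}

\title{HOW MANY SUBSYSTEMS MEASURE THE $H_2$ ERROR OF A BILINEAR DYNAMICAL SYSTEM?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bilinear dynamical system has infinitely many subsystem transfer functions, and truncated model reduction algorithms such as TBIRKA keep only the first $M$. Choudhary and Ahuja study a perturbation of the state matrix one subsystem at a time, and regard this approach as unavailable without truncation. We ask how many subsystems are needed to measure the untruncated $H_2$ error to a given relative accuracy.

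Consider systems of order $n$ with a Hurwitz state matrix, whose Gramian recursion has spectral radius at most $\gamma^2<1$, and put $\mu=(1+\gamma)/(1-\gamma)$. We prove that the relative $H_2$ error of keeping $M$ subsystems is at most
\[
\inf_{\kappa\ge1}\ \kappa^{n-1}\Big(\frac{1+\gamma\kappa}{\kappa+\gamma}\Big)^{M}.
\]
No norm or condition number of the system matrices enters. For $M\ge\max\{n,\mu(n-1)\}$, the bound is sharp up to a factor $11n^2$. The worst relative error falls from nearly one to nearly zero at $M\approx\mu n$, within a window of width $\mathcal O(\mu n^{1/3})$. The upper bound comes from an estimate for powers of arbitrary positive maps on symmetric $n\times n$ matrices. General spectral estimates for such maps require an index quadratic in $n$.

For two such systems that differ only in the state matrix, $2n-1$ subsystems always detect a nonzero error, and fewer may not. For fixed $\gamma$ and large $n$, measuring that error takes $(2\mu+o(1))n$ subsystems in the worst case, even for arbitrarily small perturbations of rank one. We also bound the difference between the BIRKA and TBIRKA matrices, in Gramian-weighted norms, independently of the order of the full model.
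\end{abstract}

\section{Introduction}\label{sec:intro}

Bilinear dynamical systems are linear in the state and in the input separately, and are among the simplest nonlinear models. Their input-output behaviour is described by a Volterra series. Each term of this series is called a subsystem and has its own transfer function. The squared $H_2$-norm of the system is the sum of the squared $H_2$-norms of its subsystems \cite{ZL,FG}.

Model Order Reduction (MOR) algorithms use this series in two ways. The Bilinear Iterative Rational Krylov Algorithm (BIRKA) \cite{BB} works with all of it. The truncated variant TBIRKA \cite{FG} works with the first $M$ subsystems. Truncation is also used for Gramians \cite{BGR} and, recently, for systems with quadratic outputs \cite{FGP}.

Inexact linear solves inside such algorithms are usually modelled by a perturbation $F$ of the state matrix \cite{BGW,CA1}. One must then estimate the $H_2$ distance between the original and the perturbed system. For TBIRKA, Choudhary and Ahuja \cite{CA2} propose to compare the $M$ subsystems individually. They remark that this cannot be done for BIRKA, which involves infinitely many of them. This remark leads to our question. \emph{Do finitely many subsystems already measure the whole error, uniformly in the system and in $F$? If so, how many?} The error is itself small, so the relevant accuracy is relative accuracy.

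Earlier work gives partial information. By realization theory, a system of order $n$ is zero if its first $n$ subsystems are zero \cite{DIR}, but this is only a qualitative statement. Convergence and truncation estimates for the Gramian series are given in \cite{ZL,BGR,BH}. These depend on the norms of the system matrices and on a bound for the matrix exponential. Such quantities remain large for the difference of two nearby systems, although its $H_2$-norm is small.

Estimates that need only a dimension and a spectral radius are known for powers of one operator. Pt\'ak and Young \cite{P,PY} treat Hilbert space contractions. Szehr, Reeb and Wolf \cite{SRW} treat power-bounded operators in any norm, including quantum channels. This is the closest work known to us, and its bounds contain one Blaschke factor for each root of the minimal polynomial. However, the Gramian recursion acts on a space of dimension $n(n+1)/2$. An estimate valid for all contractions of that dimension and a given spectral radius bound cannot show any decay before step $n(n+1)/2$, because of the nilpotent shift. Bochi's inequality for the joint spectral radius \cite{Bo,Br} does use products of length $n$, but it shows decay only for a radius that is small in terms of $n$.

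Our main contribution is to show that, for a positive map, $n-1$ squared Blaschke factors suffice (Theorem~\ref{thm:positive}). Suppose that the state matrices are Hurwitz and that the Gramian recursions have spectral radius at most $\gamma^2$, with $\gamma<1$ fixed. Put $\mu=(1+\gamma)/(1-\gamma)$. For large $n$, about $\mu n$ subsystems then measure the norm of a system, and about $2\mu n$ measure the effect of $F$. Both constants are sharp in the worst case. Thus, the approach of \cite{CA2} does extend to the untruncated system.

The paper has five more sections. Section~\ref{sec:background} recalls the Gramian description of the subsystems. Section~\ref{sec:upper} proves the upper bounds and applies them to TBIRKA. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:pert} treats perturbations of the state matrix. Section~\ref{sec:concl} contains conclusions and open problems. Our notation is as follows.
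\begin{enumerate}
\item[a.] For transfer functions and systems, $\|\cdot\|$ is the $H_2$-norm, where
\[
\|H_k\|^2=(2\pi)^{-k}\int_{\mathbb R^k}|H_k(i\omega_1,\ldots,i\omega_k)|^2\,d\omega_1\cdots d\omega_k .
\]
\item[b.] Sequences $h=(h(k))_{k\ge0}$ are real. For them, $\|h\|$ is the $\ell^2$-norm, $*$ is convolution, and $h^2$ is the entrywise square.
\item[c.] For real symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. A linear map $\Phi$ on such matrices is \emph{positive} if $X\succeq0$ implies $\Phi(X)\succeq0$. Its spectral radius is $\rho(\Phi)$.
\item[d.] Throughout, $n$ and $M$ are positive integers, $m=n-1$, $0<\gamma<1$, and
\[
\mu=\frac{1+\gamma}{1-\gamma},\qquad q(\kappa)=\frac{1+\gamma\kappa}{\kappa+\gamma},\qquad
\beta(n,\gamma,M)=\inf_{\kappa\ge1}\kappa^{n-1}q(\kappa)^M .
\]
\end{enumerate}

\section{Background}\label{sec:background}

A single input single output bilinear system $\zeta=(A,N,b,c)$ of order $n$ is given by
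\[
\dot x(t)=Ax(t)+Nx(t)u(t)+bu(t),\qquad y(t)=cx(t),
\]
where $A,N\in\mathbb R^{n\times n}$ and $b,c^T\in\mathbb R^n$. We always assume that $A$ is Hurwitz. The $k$-th subsystem has the transfer function
\[
H_k(s_1,\ldots,s_k)=c(s_kI-A)^{-1}N\cdots N(s_1I-A)^{-1}b ,
\]
which is the Laplace transform of the kernel $ce^{At_k}N\cdots Ne^{At_1}b$. The truncation $\zeta^M$ keeps $H_1,\ldots,H_M$ and replaces the other subsystems by zero. Since $\|\zeta\|^2=\sum_k\|H_k\|^2$, we have
\begin{equation}\label{eq:pyth}
\|\zeta\|^2=\|\zeta^M\|^2+\|\zeta-\zeta^M\|^2 .
\end{equation}

The Gramian recursion is $P_{k+1}=\Phi(P_k)$, where
\[
P_1=\int_0^\infty e^{At}bb^Te^{A^Tt}\,dt,\qquad
\Phi(X)=\int_0^\infty e^{At}NXN^Te^{A^Tt}\,dt .
\]
The map $\Phi$ is positive, and Plancherel's theorem gives $\|H_k\|^2=cP_kc^T$. We call $\rho(\Phi)^{1/2}$ the \emph{rate} of $\zeta$. It is continuous in $(A,N)$ and does not depend on the state coordinates. A rate below one is the standard stability assumption for generalized Lyapunov equations \cite{D}. Under this assumption, the Gramian $P=\sum_kP_k$ exists, and
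\begin{equation}\label{eq:gram}
\Phi(P)=P-P_1\preceq P,\qquad \|\zeta\|^2=cPc^T,\qquad \|\zeta-\zeta^M\|^2=c\,\Phi^M(P)\,c^T .
\end{equation}
We write $\cS(n,\gamma)$ for the set of systems of order $n$ and rate at most $\gamma$.

We need two standard facts about a positive map $\Phi$. If $\rho(\Phi)<g^2$, then $Y=\sum_{k\ge0}g^{-2k}\Phi^k(I)$ satisfies
\begin{equation}\label{eq:lyap}
Y\succ0,\qquad \Phi(Y)\preceq g^2Y .
\end{equation}
Conversely, \eqref{eq:lyap} implies $\rho(\Phi)\le g^2$, because every symmetric matrix lies between two multiples of $Y$.

Next, let $\tz=(A+F,N,b,c)$. We call $(\zeta,\tz)$ an \emph{admissible pair} if both systems belong to $\cS(n,\gamma)$. If the rate of $\zeta$ is below $\gamma$, this holds for all small $F$. The error system $\zeta-\tz$ has the realization
\begin{equation}\label{eq:err}
A_e=\begin{bmatrix}A&0\\0&A+F\end{bmatrix},\quad
N_e=\begin{bmatrix}N&0\\0&N\end{bmatrix},\quad
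b_e=\begin{bmatrix}b\\b\end{bmatrix},\quad
c_e=\begin{bmatrix}c&-c\end{bmatrix}.
\end{equation}
For an admissible pair, it satisfies \eqref{eq:lyap} for every $g>\gamma$ with a block diagonal $Y$. Hence, $\zeta-\tz\in\cS(2n,\gamma)$.

The second condition of backward stability in \cite{CA1} concerns $\|\zeta-\tz\|$, while that in \cite{CA2} concerns $\|\zeta^M-\tz^M\|$. Our aim is to compare these two numbers. By \eqref{eq:gram}, this requires comparing $\Phi^M(P)$ with $P$.

\section{Bounding the Neglected Subsystems}\label{sec:upper}

After normalizing $P=I$, we have two Lyapunov matrices. The identity is perfectly conditioned but certifies no decay. The matrix $Y$ of \eqref{eq:lyap} certifies fast decay, but its condition number is not controlled. We look for a function of $Y$ that certifies decay and has a controlled condition number.

First, we identify functions that preserve Lyapunov inequalities (Lemma~\ref{lem:jensen}). Next, we fit such a function to the $n$ eigenvalues of $Y$ (Lemma~\ref{lem:scalar}). Finally, we derive the bounds (Theorems~\ref{thm:positive} and~\ref{thm:upper}). Interpolating between two quadratic norms by operator monotone functions is classical \cite{Do}. Lemma~\ref{lem:jensen} is a known form of the operator Jensen inequality \cite{Ch,An}, and we prove it for completeness. The new step is Lemma~\ref{lem:scalar}. For $t>0$, put $\varphi_t(y)=y/(y+t)$.

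\begin{lemma}\label{lem:jensen}
Let $\Psi$ be a positive map with $\Psi(I)\preceq I$, and let $Y\succ0$ satisfy $\Psi(Y)\preceq\gamma^2Y$. Then $\Psi(\varphi_t(Y))\preceq\varphi_t(\gamma^2Y)$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $Y=\sum_iy_i\pi_i$ be a spectral decomposition, and put $Q_i=\Psi(\pi_i)\succeq0$. Then $\sum_iQ_i\preceq I$ and $\sum_iy_iQ_i\preceq\gamma^2Y$. If $x=v+w$, the Cauchy--Schwarz inequality gives
\[
x^TQ_ix\le\Big(1+\frac t{y_i}\Big)\Big(v^TQ_iv+\frac{y_i}{t}\,w^TQ_iw\Big).
\]
Multiplying by $\varphi_t(y_i)$ and summing over $i$, we get
\[
x^T\Psi(\varphi_t(Y))\,x\le v^Tv+t^{-1}\gamma^2\,w^TYw .
\]
For $v=\varphi_t(\gamma^2Y)x$ and $w=t(\gamma^2Y+tI)^{-1}x$, the right side equals $x^T\varphi_t(\gamma^2Y)x$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $0<y_1\le\cdots\le y_n$ and $\kappa>1$. There is a finite sum $f=1+\sum_jw_j\varphi_{t_j}$, with all $w_j,t_j>0$, such that
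\[
f(\gamma^2y_i)\le q(\kappa)^2f(y_i)\quad(i=1,\ldots,n)\qquad\text{and}\qquad f(y_n)\le\kappa^{2(n-1)}f(y_1).
\]
\end{lemma}

\begin{proof}
Put $J_i=[\gamma y_i/\kappa,\ \gamma\kappa y_i]$. Write $J=\bigcup_iJ_i$ as a union of disjoint intervals $[a_j,t_j]$, and define
\[
f(y)=\prod_j\frac{1+y/a_j}{1+y/t_j}=\exp\int_J\Big(\frac1t-\frac1{t+y}\Big)dt\qquad(y\ge0).
\]
This rational function is bounded at infinity, has simple poles at the points $-t_j$, and satisfies $f(0)=1$. Hence, $f=1+\sum_jw_j\varphi_{t_j}$. Comparing residues gives
\[
w_j=\Big(\frac{t_j}{a_j}-1\Big)\prod_{l\ne j}\frac{1-t_j/a_l}{1-t_j/t_l}.
\]
Every factor is positive, because $t_j\notin[a_l,t_l]$ for $l\neq j$.

For the first inequality, we restrict the integral below to $J_i$ and rescale by $y_i$:
\begin{align*}
\log\frac{f(y_i)}{f(\gamma^2y_i)}
&=\int_J\Big(\frac1{t+\gamma^2y_i}-\frac1{t+y_i}\Big)dt
\ \ge\ \int_{\gamma/\kappa}^{\gamma\kappa}\Big(\frac1{t+\gamma^2}-\frac1{t+1}\Big)dt\\
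&=\log\frac{\kappa(\kappa+\gamma)}{1+\gamma\kappa}-\log\frac{\kappa(1+\gamma\kappa)}{\kappa+\gamma}
=-2\log q(\kappa).
\end{align*}

The second inequality is trivial for $n=1$. For $n\ge2$, we have
\[
\log\frac{f(y_n)}{f(y_1)}\le\sum_{i=1}^n\int_{J_i}\Big(\frac1{t+y_1}-\frac1{t+y_n}\Big)dt .
\]
For $1<i<n$, the $i$-th term is at most $\int_{J_i}dt/t=2\log\kappa$. The first and the last term together are at most
\[
\int_{J_1}\frac{dt}{t+y_1}+\int_{J_n}\Big(\frac1t-\frac1{t+y_n}\Big)dt
=\int_{\gamma/\kappa}^{\gamma\kappa}\frac{dt}{t}=2\log\kappa .
\]
Thus, the sum is at most $2(n-1)\log\kappa$.
\end{proof}

\begin{theorem}\label{thm:positive}
Let $\Phi$ be a positive map on real symmetric $n\times n$ matrices with $\rho(\Phi)\le\gamma^2$. If $P\succeq0$ and $\Phi(P)\preceq P$, then
\[
\Phi^M(P)\preceq\beta(n,\gamma,M)^2\,P\qquad\text{for all }M\ge1 .
\]
\end{theorem}

\begin{proof}
It suffices to prove $\Phi^M(P)\preceq\kappa^{2(n-1)}q(\kappa)^{2M}P$ for each fixed $\kappa>1$. The right side is continuous in $\gamma$, so we may assume $\rho(\Phi)<\gamma^2$. We may also assume $P\succ0$. Otherwise, we add to $P$ a positive multiple of the matrix in \eqref{eq:lyap} with $g=\gamma$, and let the multiple tend to zero.

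The map $\Psi(X)=P^{-1/2}\Phi(P^{1/2}XP^{1/2})P^{-1/2}$ is positive, is similar to $\Phi$, and satisfies $\Psi(I)\preceq I$. Choose $Y\succ0$ with $\Psi(Y)\preceq\gamma^2Y$. Let $f$ be given by Lemma~\ref{lem:scalar} for the eigenvalues $y_1\le\cdots\le y_n$ of $Y$. Applying Lemma~\ref{lem:jensen} term by term, and then Lemma~\ref{lem:scalar}, we get
\[
\Psi(f(Y))\preceq f(\gamma^2Y)\preceq q(\kappa)^2f(Y).
\]
Since $f$ is increasing,
\[
f(y_1)\,\Psi^M(I)\preceq\Psi^M(f(Y))\preceq q(\kappa)^{2M}f(Y)\preceq q(\kappa)^{2M}f(y_n)\,I .
\]
Hence, $\Psi^M(I)\preceq\kappa^{2(n-1)}q(\kappa)^{2M}I$, which is the required inequality.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\zeta\in\cS(n,\gamma)$.
\begin{enumerate}
\item[(i)] For every $M$, we have $\|\zeta-\zeta^M\|\le\beta(n,\gamma,M)\,\|\zeta\|$.
\item[(ii)] If $M=\mu(m+\Delta)$ with $\Delta>0$, then
\[
\beta(n,\gamma,M)\le\exp\Big(-\frac43\,\frac{\Delta^{3/2}}{\sqrt{m+\Delta}}\Big).
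\]
In particular, for $\lambda>0$, we have $\beta(n,\gamma,M)\le e^{-\lambda}$ whenever $M\ge\mu\,(m+m^{1/3}\lambda^{2/3}+\lambda)$.
\item[(iii)] For every $M\ge n$,
\[
\|\zeta\|\le2\Big(\frac{8M}{M-n+1}\Big)^{3\mu n}\|\zeta^M\| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:gram} and Theorem~\ref{thm:positive}.

For (ii), put $\kappa=e^{2x}$ with $x\ge0$. Then $(1-q(\kappa))/(1+q(\kappa))=\mu^{-1}\tanh x$, and so $-\log q(\kappa)\ge2\mu^{-1}\tanh x$. Therefore,
\begin{equation}\label{eq:tanh}
\log\beta(n,\gamma,M)\le2mx-2(M/\mu)\tanh x .
\end{equation}
Using $\tanh x\ge x-x^3/3$ and taking $x=\sqrt{\Delta/(m+\Delta)}$ gives the first claim. The number $\Delta_0=m^{1/3}\lambda^{2/3}+\lambda$ satisfies $\Delta_0^3\ge\lambda^2(m+\Delta_0)$, and $\Delta^3/(m+\Delta)$ increases with $\Delta$. This gives the second claim.

For (iii), put $\theta=(M-m)/(8M)$. The system $\zeta_\theta=(A,\theta N,b,c)$ belongs to $\cS(n,\theta)$, and its subsystems are $\theta^{k-1}H_k$. Taking $\kappa=e^2$, we get
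\[
\beta(n,\theta,M)\le\kappa^{m-M}(1+\theta\kappa)^M\le e^{-(2-e^2/8)(M-m)}\le e^{-1}.
\]
Also, let $K=\lceil2\mu n\rceil\le3\mu n$. Then \eqref{eq:tanh} with $x=1$ gives $\beta(n,\gamma,K)\le e^{-1}$. We now use (i) and \eqref{eq:pyth}, first for $\zeta$ and then for $\zeta_\theta$:
\[
\|\zeta\|\le\sqrt2\,\|\zeta^K\|\le\sqrt2\,\theta^{-K}\|\zeta_\theta\|\le2\,\theta^{-K}\|\zeta_\theta^M\|\le2\,\theta^{-K}\|\zeta^M\| .\qedhere
\]
\end{proof}

The proof uses only the positivity of $\Phi$, its scaling in $N$, and \eqref{eq:gram}. Hence, Theorem~\ref{thm:upper} holds with the same constants for any number of inputs and outputs. One replaces $NXN^T$ by $\sum_iN_iXN_i^T$, $bb^T$ by $BB^T$, and $cXc^T$ by $\operatorname{tr}(CXC^T)$.

In MOR, the order $n$ is very large. Next, we show that only the reduced order matters when one step of TBIRKA is compared with one step of BIRKA. Let $\check\zeta=(\check A,\check N,\check b,\check c)$ be the current reduced iterate, with Gramian $\check P=\sum_j\check P_j$. Up to a change of the reduced coordinates, TBIRKA solves
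\[
AV_1+V_1\check A^T+b\check b^T=0,\qquad AV_j+V_j\check A^T+NV_{j-1}\check N^T=0,
\]
and uses $V^M=\sum_{j\le M}V_j$, whereas BIRKA uses $V=\sum_{j\ge1}V_j$ \cite{BB,FG}.

\begin{corollary}\label{cor:tbirka}
Let $\zeta$ have any order and any rate below one, and let $\check\zeta\in\cS(r,\gamma)$. Then, for all vectors $x$ and $y$,
\[
|x^T(V-V^M)y|\le\beta(r,\gamma,M)\,(x^TPx)^{1/2}\,(y^T\check Py)^{1/2}.
\]
\end{corollary}

\begin{proof}
The matrix $\left[\begin{smallmatrix}P_j&V_j\\V_j^T&\check P_j\end{smallmatrix}\right]$ is the $j$-th Gramian term of the parallel connection of $\zeta$ and $\check\zeta$, so it is positive semidefinite. Thus, $|x^TV_jy|^2\le(x^TP_jx)(y^T\check P_jy)$. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_{j>M}|x^TV_jy|\Big)^2\le(x^TPx)\sum_{j>M}y^T\check P_jy .
\]
Theorem~\ref{thm:positive}, applied to $\check\zeta$, bounds the last sum by $\beta(r,\gamma,M)^2\,y^T\check Py$.
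\end{proof}

\section{Showing that the Bound is Sharp}\label{sec:lower}

Our examples are built from a shift with a single eigenvalue, which is the extremal operator of Pt\'ak and Young \cite{P,PY}. Its behaviour is governed by the Taylor coefficients of powers of a Blaschke factor, whose transition near the index $\mu n$ is known \cite{BFZ}. We prove two estimates directly, because we need them uniformly in $\gamma$. Lemma~\ref{lem:above} covers indices above the transition, and Lemma~\ref{lem:below} covers those below it.

Let $\cK_m$ be the $n$-dimensional space of sequences $p(k)\gamma^k$, where $p$ is a polynomial of degree at most $m$. For $h\in\cK_m$, define a system $\zeta_h$ with state space $\cK_m$ by
\begin{equation}\label{eq:model}
A=-\tfrac12I,\qquad (Nx)(k)=x(k+1),\qquad b=h,\qquad cx=x(0).
\end{equation}
Here, $\Phi(X)=NXN^T$, and $\gamma$ is the only eigenvalue of $N$. Also, $cN^kb=h(k)$. Hence,
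\begin{equation}\label{eq:modelnorm}
\zeta_h\in\cS(n,\gamma)\qquad\text{and}\qquad\|H_{k+1}\|=|h(k)|\quad(k\ge0).
\end{equation}

An orthonormal basis of $\cK_m$ is formed by the discrete Laguerre sequences $\ell_0,\ldots,\ell_m$ \cite{G}, which are defined by
\begin{equation}\label{eq:gen}
\sum_{k\ge0}\ell_j(k)z^k=\frac{\sqrt{1-\gamma^2}}{1-\gamma z}\,w^j=\frac{(1+\gamma w)\,w^j}{\sqrt{1-\gamma^2}},\qquad w=\frac{z-\gamma}{1-\gamma z}.
\end{equation}
Since $(1-\gamma^2)\,z\frac{d}{dz}=(w+\gamma)(1+\gamma w)\frac{d}{dw}$, they satisfy
\begin{equation}\label{eq:rec}
(1-\gamma^2)\,k\,\ell_j(k)=\gamma(j+1)\ell_{j+1}(k)+\big(j(1+\gamma^2)+\gamma^2\big)\ell_j(k)+\gamma j\,\ell_{j-1}(k).
\end{equation}

\begin{lemma}\label{lem:above}
If $M\ge\max\{n,\mu m\}$, then $\ell_j(k)>0$ for all $j\le m$ and $k\ge M$, and
\[
\Big(\sum_{k\ge M}\ell_m(k)^2\Big)^{1/2}\ge\frac{\beta(n,\gamma,M)}{11n^2}.
\]
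\end{lemma}

\begin{proof}
We have $\ell_0(k)=\sqrt{1-\gamma^2}\,\gamma^k$ and $\beta(1,\gamma,M)=\gamma^M$. This settles the case $m=0$, so let $m\ge1$. For $0<x\le m$, let $\kappa(x)\ge1$ be the root of
\begin{equation}\label{eq:saddle}
x\,(1+\gamma\kappa)(1+\gamma/\kappa)=M(1-\gamma^2).
\end{equation}
This root exists because $M\ge\mu m$, and it decreases as $x$ increases.

Fix $k\ge M$. We show by induction that $v_j=\ell_j(k)/\ell_{j-1}(k)$ satisfies $v_j\ge\kappa(j)$ for $1\le j\le m$. By \eqref{eq:rec},
\[
\gamma j\,v_j=k(1-\gamma^2)-(j-1)(1+\gamma^2)-\gamma^2-\frac{\gamma(j-1)}{v_{j-1}} .
\]
The last term is absent for $j=1$. For $j>1$, the induction hypothesis gives $v_{j-1}\ge\kappa(j-1)\ge\kappa(j)$. In both cases, \eqref{eq:saddle} gives
\[
\gamma j\,v_j\ge M(1-\gamma^2)-j(1+\gamma^2)-\frac{\gamma j}{\kappa(j)}=\gamma j\,\kappa(j).
\]
This proves the positivity claim, as well as
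\begin{equation}\label{eq:prod}
\Big(\sum_{k\ge M}\ell_m(k)^2\Big)^{1/2}\ge\gamma^M\prod_{j=1}^m\kappa(j).
\end{equation}

Next, put $G(x)=x\log\kappa(x)+M\log q(\kappa(x))$. Equation \eqref{eq:saddle} says that the derivative of $x\log\kappa+M\log q(\kappa)$ with respect to $\kappa$ vanishes at $\kappa(x)$. Hence, $G'(x)=\log\kappa(x)$ on $(0,m)$. Also, $G(0^+)=M\log\gamma$. Since $\kappa(x)$ decreases,
\begin{equation}\label{eq:betaprod}
\beta(n,\gamma,M)\le e^{G(m)}\le\gamma^M\prod_{j=1}^m\kappa(j)\cdot\frac{\exp\int_0^1\log\kappa(x)\,dx}{\kappa(m)} .
\end{equation}
Put $D=M(1-\gamma)$. The two hypotheses on $M$ give $D-m\ge1-(m+1)\gamma$ and $D-m\ge m\gamma$. Eliminating $\gamma$, we get $D-m\ge m/(2m+1)$. From \eqref{eq:saddle}, we have $\gamma\kappa(x)\le2D/x$ and $\gamma\kappa(m)\ge(D-m)/m$. Thus, the fraction in \eqref{eq:betaprod} is at most
\[
\frac{2emD}{D-m}\le4em(m+1)\le11n^2 .
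\]
Together with \eqref{eq:prod}, this completes the proof.
\end{proof}

\begin{lemma}\label{lem:below}
Let $M=\mu(m-\Delta)$ be a positive integer, with $\Delta\ge64m^{1/3}$. Then there is an $h\in\cK_m$ with $\|h\|=1$ and
\[
\Big(\sum_{k<M}h(k)^2\Big)^{1/2}\le3\exp\Big(-\frac{\Delta^{3/2}}{3\sqrt m}\Big).
\]
\end{lemma}

\begin{proof}
The hypotheses imply $m>\Delta>512$. Put $\nu=\lfloor\Delta/2\rfloor$, $m'=m-\nu$ and $L=\lceil2m^{1/3}\rceil$, so that $3\le L\le m'$.

We first construct a sequence concentrated near $k=\mu m'$. Let $x_j=\sin^2(\pi(m'-j)/L)$ for $m'-L\le j\le m'$, and let $x_j=0$ otherwise. Then $g=\sum_jx_j\ell_j$ belongs to $\cK_{m'}$, and $\|g\|^2=3L/8$. Put $a=\gamma/(1-\gamma^2)\le\mu/4$. By \eqref{eq:rec}, the coefficient of $\ell_j$ in the sequence $(k-\mu m')g(k)$ is
\[
aj\,(x_{j-1}-2x_j+x_{j+1})+\mu(j-m')x_j+a(x_{j+1}+\gamma x_j).
\]
It vanishes unless $m'-L\le j\le m'$. The second difference is at most $2\pi^2/L^2$ in modulus. Hence, the modulus of the coefficient is at most
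\[
\mu\Big(\frac{\pi^2m}{2L^2}+L+\frac12\Big)\le4\mu m^{1/3}.
\]
Since $L+1\le4\|g\|^2$, we get $\|(k-\mu m')g\|\le8\mu m^{1/3}\|g\|$. By Chebyshev's inequality, at least three quarters of $\|g\|^2$ comes from the indices
\begin{equation}\label{eq:late}
k\ge\mu(m'-16m^{1/3})\ge M+\mu\Delta/4 .
\end{equation}

Next, let $T_\nu$ be the Chebyshev polynomial of degree $\nu$, and put $h(k)=T_\nu(2k/M-1)\,g(k)$. Then $h\in\cK_m$, and $|h(k)|\le|g(k)|$ for $k<M$. For the indices \eqref{eq:late}, we have $2k/M-1\ge1+2s^2$ with $s=\frac12\sqrt{\Delta/m}\le\frac12$. Using $2\nu\ge0.9\Delta$ and $\operatorname{arsinh}s\ge0.9s$, we get
\[
T_\nu(2k/M-1)\ge\cosh(2\nu\operatorname{arsinh}s)\ge\tfrac12\exp\big(\Delta^{3/2}/(3\sqrt m)\big).
\]
Thus, $\|h\|\ge\frac{\sqrt3}{4}\exp\big(\Delta^{3/2}/(3\sqrt m)\big)\|g\|$. Normalizing $h$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:sharp}
In each of the following cases, there is a $\zeta\in\cS(n,\gamma)$ with $\|\zeta\|=1$ and the stated property.
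\begin{enumerate}
\item[(i)] If $M<n$, then $\zeta^M=0$.
\item[(ii)] If $M=\mu(m-\Delta)$ with $\Delta\ge64m^{1/3}$, then $\|\zeta^M\|\le3\exp\big(-\Delta^{3/2}/(3\sqrt m)\big)$.
\item[(iii)] If $M\ge\max\{n,\mu m\}$, then $\|\zeta-\zeta^M\|\ge\beta(n,\gamma,M)/(11n^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use \eqref{eq:modelnorm}. For (i), take $h(k)$ proportional to $\binom km\gamma^k$. For (ii), take $h$ from Lemma~\ref{lem:below}. For (iii), take $h=\ell_m$ and apply Lemma~\ref{lem:above}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:sharp} describe the infimum of $\|\zeta^M\|/\|\zeta\|$ over the nonzero systems in $\cS(n,\gamma)$. Fix $\gamma$, put $M=\lfloor\alpha n\rfloor$, and let $n\to\infty$. The infimum is
\[
0\quad\text{for }\alpha<1,\qquad e^{-\Theta(n)}\quad\text{for }1<\alpha<\mu,\qquad 1-e^{-\Theta(n)}\quad\text{for }\alpha>\mu .
\]
Taking $\Delta$ to be a large multiple of $m^{1/3}$ shows that the last transition has width $\mathcal O(\mu n^{1/3})$.

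These lower bounds also apply to Corollary~\ref{cor:tbirka}. Take $\check\zeta=\zeta_h$ with $h\in\cK_{r-1}$, and take $\zeta=\check\zeta-\check\zeta^M$. This $\zeta$ is realized as in \eqref{eq:model}, on the span of $\cK_{r-1}$ and the sequences supported in $\{0,\ldots,M-1\}$. Then $c(V-V^M)\check c^T=\|\zeta\|\,\|\check\zeta-\check\zeta^M\|$. In particular, for $M<r$, the constant in the corollary cannot be less than one.

\section{Measuring a Perturbation with Finitely Many Subsystems}\label{sec:pert}

The error system \eqref{eq:err} has order $2n$, so our upper bounds apply to it. However, it is a special system, because its two halves share $N$, $b$ and $c$. We show that this structure saves exactly one subsystem in detecting the error (Lemma~\ref{lem:detect}). We then construct perturbations that act only on late subsystems (Lemma~\ref{lem:conv}). These show that the structure saves nothing, to leading order, in measuring the error (Theorem~\ref{thm:pert}). Put
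\[
E_M=\|\zeta^M-\tz^M\|,\qquad E=\|\zeta-\tz\| .
\]

\begin{lemma}\label{lem:detect}
If $E_{2n-1}=0$, then $E=0$. For $n\ge2$, there are admissible pairs with $E_{2n-2}=0$ and $E>0$, in which $F$ has rank one and is arbitrarily small.
\end{lemma}

\begin{proof}
Let $R_1$ be the smallest $A_e$-invariant subspace containing $b_e$. Let $R_{k+1}$ be the smallest $A_e$-invariant subspace containing $R_k+N_eR_k$. Then $R_k$ is spanned by the vectors $e^{A_et_j}N_e\cdots N_ee^{A_et_1}b_e$ with $j\le k$. Hence, $E_k=0$ if and only if $c_e$ vanishes on $R_k$. Once two consecutive subspaces agree, all later ones agree. Thus, it suffices to show that $R_{2n-1}=R_{2n}$.

Suppose not. Then $\dim R_k=k$ for all $k\le2n$. In particular, $R_1$ is spanned by $b_e$, and so it lies in $\mathcal D=\{(x,x):x\in\mathbb R^n\}$. For $k<2n$, we have $N_eR_k\not\subset R_k$, since otherwise $R_{k+1}=R_k$. Counting dimensions gives $R_{k+1}=R_k+N_eR_k$. Since $N_e\mathcal D\subset\mathcal D$, we get $R_{2n}\subset\mathcal D$. This contradicts $\dim\mathcal D=n$.

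For the example, let $A=-\frac12I$, $Ne_i=e_{i+1}$ for $i<n$, $Ne_n=0$, $b=e_1$, $c=e_n^T$ and $F=\epsilon bc$. The rate of $\zeta$ is zero, so the pair is admissible for small $\epsilon$. We have $e^{(A+F)t}=e^{-t/2}(I+tF)$, and $cN^ib\ne0$ only for $i=n-1$. Hence, a term of a perturbed kernel with $j$ factors $F$ can be nonzero only if it has $(j+1)(n-1)$ factors $N$. The kernels therefore agree up to subsystem $2n-2$. In subsystem $2n-1$, they differ by one term, with coefficient $cN^{n-1}FN^{n-1}b=\epsilon$.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $0\ne h\in\cK_m$, and put $d=(h*h)^2+h^2*h^2$. For every $M$, there is a sequence of admissible pairs with $E>0$, $F$ of rank one and $\|F\|_2\to0$, along which
\[
\frac{E_M^2}{E^2}\longrightarrow\frac{\sum_{k<M}d(k)}{\sum_{k\ge0}d(k)} .
\]
\end{lemma}

\begin{proof}
Let $(A,N,b,c)$ be given by \eqref{eq:model}, and fix $0<\theta<1$. Take $\zeta=(A,\theta N,b,c)$ and $F=\epsilon bc$. The rate of $\zeta$ is $\theta\gamma$, so the pair is admissible for small $\epsilon$. In the coordinates $((\widetilde x-x)/\epsilon,\,x)$, the system $(\tz-\zeta)/\epsilon$ has the realization
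\[
\begin{bmatrix}A+\epsilon bc&bc\\0&A\end{bmatrix},\qquad
\begin{bmatrix}\theta N&0\\0&\theta N\end{bmatrix},\qquad
\begin{bmatrix}0\\b\end{bmatrix},\qquad
\begin{bmatrix}c&0\end{bmatrix}.
\]
Its rate is at most $\gamma$ for small $\epsilon\ne0$, and hence also at $\epsilon=0$. Therefore, its Gramian $(\mathrm{Id}-\Phi)^{-1}(P_1)$ is continuous at $\epsilon=0$, as is each Gramian term. At $\epsilon=0$, the kernel of subsystem $k+1$ is
\[
\theta^k\,e^{-(t_0+\cdots+t_k)/2}\sum_{j=0}^kt_j\,h(j)\,h(k-j).
\]
Under the weight $e^{-(t_0+\cdots+t_k)}$, the $t_j$ are independent random variables with mean one and variance one. Thus, the squared $L^2$-norm of this kernel is $\theta^{2k}d(k)$. As $\epsilon\to0$, we get
\[
\frac{E_M^2}{E^2}\longrightarrow\frac{\sum_{k<M}\theta^{2k}d(k)}{\sum_{k\ge0}\theta^{2k}d(k)} .
\]
The sequence $d$ is summable and nonzero, so letting $\theta\to1$ completes the proof.
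\end{proof}

\begin{theorem}\label{thm:pert}
Every admissible pair satisfies the following bounds.
\begin{enumerate}
\item[(i)] For every $M\ge2n$, we have $E\le2\big(8M/(M-2n+1)\big)^{6\mu n}E_M$.
\item[(ii)] For every $M$, we have $0\le E^2-E_M^2\le\beta(2n,\gamma,M)^2E^2$. In particular, for $\lambda>0$,
\[
\sqrt{1-e^{-2\lambda}}\;E\le E_M\le E\qquad\text{whenever}\quad M\ge\mu\big(2n+(2n)^{1/3}\lambda^{2/3}+\lambda\big).
\]
\end{enumerate}
Conversely, in each of the following cases, there are admissible pairs with $E>0$ and the stated property, in which $F$ has rank one and is arbitrarily small.
\begin{enumerate}
\item[(iii)] If $M\ge\max\{2n,\mu(2n-1)\}$, then
\[
E^2-E_M^2\ge\Big(\frac{\gamma\,\beta(2n,\gamma,M)}{63n^2}\Big)^2E^2 .
\]
\item[(iv)] If $K=\mu(m-\Delta)$ is a positive integer with $\Delta\ge64m^{1/3}$, then
\[
E_{2K}\le10\sqrt K\,\exp\Big(-\frac{\Delta^{3/2}}{3\sqrt m}\Big)\,E .
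\]
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{thm:upper}, applied to $\zeta-\tz\in\cS(2n,\gamma)$.

For (iii), take $h=\ell_m$ in Lemma~\ref{lem:conv}. Multiplying the two forms of \eqref{eq:gen} gives
\[
h*h=\frac{\ell_{2n-2}+\gamma\,\ell_{2n-1}}{\sqrt{1-\gamma^2}},\qquad\text{and so}\qquad
\sum_{k\ge0}d(k)=\frac{1+\gamma^2}{1-\gamma^2}+1=\frac2{1-\gamma^2}.
\]
We apply Lemma~\ref{lem:above} with $2n$ in place of $n$. Both $\ell_{2n-2}(k)$ and $\ell_{2n-1}(k)$ are positive for $k\ge M$, and hence
\[
\frac{\sum_{k\ge M}d(k)}{\sum_{k\ge0}d(k)}\ge\frac{\gamma^2}{2}\sum_{k\ge M}\ell_{2n-1}(k)^2
\ge\Big(\frac{\gamma\,\beta(2n,\gamma,M)}{44\sqrt2\,n^2}\Big)^2 .
\]
Since $44\sqrt2<63$, the claim follows.

For (iv), take $h$ from Lemma~\ref{lem:below} with $K$ in place of $M$, and put $\delta^2=\sum_{k<K}h(k)^2$. If $i+j<2K$, then $i<K$ or $j<K$. Therefore, $|(h*h)(k)|\le2\delta$ for $k<2K$, and $\sum_{k<2K}(h^2*h^2)(k)\le2\delta^2$. We get
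\[
\sum_{k<2K}d(k)\le(8K+2)\delta^2\le10K\delta^2,\qquad \sum_{k\ge0}d(k)\ge\|h\|^4=1 .
\]
Since $3\sqrt{10}<10$, Lemmas~\ref{lem:below} and~\ref{lem:conv} give the claim.
\end{proof}

Fix $\gamma$, put $M=\lfloor\alpha n\rfloor$, and let $n\to\infty$. By (ii), the infimum of $E_M/E$ over admissible pairs with $E>0$ tends to one if $\alpha>2\mu$. By (iv) with $K=\lceil M/2\rceil$, it tends to zero if $\alpha<2\mu$. Both limits are approached exponentially fast. For example, at $\gamma=1/2$, the error is detected by $2n-1$ subsystems, but about $6n$ are needed to measure it in the worst case.

The hypotheses $\|F\|_2<1$ and $\|(sI-A)^{-1}\|_{H_\infty}<1$ used in \cite{CA2} do not lower these numbers. Indeed, replacing $(A,N,F)$ by $(4A,2N,4F)$ changes neither the rates nor $E_M/E$. Our examples then have $\|(sI-A)^{-1}\|_{H_\infty}=1/2$.

\section{Conclusions \& Future Work}\label{sec:concl}

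For bilinear systems of order $n$ with a Hurwitz state matrix and rate at most $\gamma<1$, we have bounded the relative error of truncating the Volterra series in terms of $n$, $\gamma$ and $M$ alone. For fixed $\gamma$ and large $n$, the worst case requires about $\mu n$ subsystems for the norm of one system. It requires about $2\mu n$ for the error caused by perturbing the state matrix within this class. In particular, for admissible pairs, estimates of size $\mathcal O(\|F\|_2)$ for the first $2n$ subsystems imply such an estimate for the whole system. The loss in the constant depends only on $n$ and $\gamma$.

Three questions remain open. First, our upper and lower bounds above the transition differ by a factor $11n^2$, and we do not know whether the systems \eqref{eq:model} are exactly extremal. Second, for $1<\alpha<\mu$, we have shown that the worst ratio $\|\zeta^M\|/\|\zeta\|$ is exponentially small in $n$, but we have not found the exponent. Third, a given model may need far fewer subsystems than the worst case. It would be useful to identify classes of large models for which $n$ can be replaced by a much smaller effective order.

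\end{document}
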